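# Clean Data Can Backdoor pFedSAM: A Radius-Independent Attack and the Exact Breakdown Point in a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

pFedSAM defends federated learning against backdoors by combining personal heads with sharpness-aware minimization (SAM) on the shared feature extractor. We show that the combination creates a vulnerability of its own. We study a linear model with one shared feature, exact gradients, full participation and small learning rates, with the shared rate small relative to the head rate.

Suppose that the trigger coordinate has small enough variance $\mu$ on benign data. Then two malicious clients, each holding two correctly labelled examples and following the protocol, move a warm-started model to a backdoor of a prescribed, arbitrarily large strength. The limiting predictor is the same for every sufficiently small SAM radius $\rho>0$. On the same data and initializations, removing either SAM or the heads removes the backdoor.

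We also determine the fraction of such clients at which local recovery breaks down. For full-rank malicious data of mean squared norm at most $L$, it is $2\mu/(L+2\mu)$. The matching attack uses a number of clients divisible by four.

## 1 Introduction

A backdoor makes a model respond to a trigger while leaving its clean accuracy nearly intact. The paper *pFedSAM: Secure Federated Learning Against Backdoor Attacks via Personalized Sharpness-Aware Minimization*, cited below as [pFedSAM], proposes a defense with two parts. Each client keeps a private linear head, as in FedRep (Collins et al., 2021). The shared extractor is trained with SAM (Foret et al., 2021). That paper states a nonconvex convergence bound and reports lower attack success rates than FedRep.

One would like to strengthen these findings into a guarantee. A modest candidate is that, if every label on every client is correct, a nearly correct model stays nearly correct, up to an error that vanishes with the SAM radius $\rho$. The known lower bounds for SAM are consistent with this, since their error floor has order $\rho^2$ (Si and Yun, 2023).

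We show that even this guarantee is false, and we find the fraction of malicious clients below which local recovery holds. All results concern the linear model and the small-step regime of Section 3. Our contributions are as follows.

- **A backdoor from clean data.** When the trigger coordinate has low variance, two correctly labelled examples per malicious client implant a backdoor of prescribed strength from a warm start. Neither the data nor the limiting predictor depends on $\rho$ (Theorem 1).
- **The exact breakdown point.** For full-rank malicious data of bounded mean squared norm, local recovery holds below the fraction $2\mu/(L+2\mu)$. Above it, with a multiple of four malicious clients, it can fail for every small-step schedule (Theorem 2).
- **Both ingredients are needed.** At every fraction below one, FedRep recovers the true predictor locally. SAM without heads recovers it globally, up to step-size error (Proposition 1).

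## 2 Background and Related Works

### 2.1 Personalized and sharpness-aware federated learning

Our model is the one-feature case of the linear representation model of Collins et al. (2021), with client-dependent input distributions. Pillutla et al. (2022) analyze alternating updates for general smooth losses. SAM was brought to federated learning by Qu et al. (2022) and Caldarola et al. (2022). Shi et al. (2023) apply it to the shared block of a decentralized personalized model.

Two negative results on SAM are closest to ours. Si and Yun (2023) prove that an additive error of order $\rho^2$ is unavoidable in several smooth settings. Park et al. (2025) construct nonstationary attractors at large radii and propose a warm start as a safeguard. In our construction, one fixed, noiseless problem has the same positive limiting error at all small radii, and a warm start leads into the bad basin.

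We use the rescaling symmetry between layers, whose relevance to sharpness was pointed out by Dinh et al. (2017). Li et al. (2024) study how SAM moves along this symmetry.

### 2.2 Backdoor attacks in federated learning

Ye et al. (2023) backdoor partially personalized models by changing local training. Lachnit et al. (2026) overcome client-side defenses by model replacement. The use of rarely seen or low-curvature directions to hold a backdoor is also known (Wang et al., 2020; Sun et al., 2021).

Clean-label and hidden-trigger attacks perturb inputs so that fitting them teaches the trigger (Turner et al., 2019; Saha et al., 2020). Shumailov et al. (2021) obtain backdoors from clean data by reordering batches. Our attackers use fixed data and full batches, and the true predictor fits all of their data exactly. The backdoor therefore comes from the defense's own update rule.

## 3 A Clean-Data Backdoor Against pFedSAM

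### 3.1 The algorithm and the attack

There are $N$ clients and inputs $\xi\in\mathbb R^d$, with $d\ge3$. The correct label is $\xi_1$. The trigger adds $e_2$ to the input and does not change the correct label.

Client $i$ predicts $h_i\langle\phi,\xi\rangle$, where $\phi=(\phi_1,\phi_2,\phi_\perp)\in\mathbb R^d$ is shared and $h_i\in\mathbb R$ is personal. Let $\Sigma_i$ be the second-moment matrix of its inputs. With correct labels, its squared loss is

$$F_i(\phi,h)=\tfrac12(h\phi-e_1)^\top\Sigma_i(h\phi-e_1).$$

Write $\operatorname{unit}(v)=v/\|v\|$, with $\operatorname{unit}(0)=0$.

**Algorithm 1 (round $t$ of pFedSAM).**

1. Each client starts from $h_i^t$ and takes $\tau_h\ge1$ steps $h\leftarrow h-\eta_h\nabla_hF_i(\phi^t,h)$. The result is $h_i^{t+1}$.
2. With $h=h_i^{t+1}$ fixed, it starts from $\phi^t$ and takes $\tau_\phi\ge1$ steps
$$\phi\leftarrow\phi-\eta_t\nabla_\phi F_i\big(\phi+\rho\operatorname{unit}(\nabla_\phi F_i(\phi,h)),\,h\big).$$
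3. The server averages the results to obtain $\phi^{t+1}$.

Setting $\rho=0$ gives FedRep. Fixing all heads at $1$ gives FedSAM on the linear predictor.

**The malicious data.** Let $m=(1,m_2,m_3,0,\dots,0)$ and $\nu=(0,\vartheta,1,0,\dots,0)$, with $\vartheta>0$ small. Let $\varepsilon$ be the malicious fraction. A client of *type* $(m,\vartheta,w)$ holds the two inputs $m$ and $\nu$, each scaled by $\sqrt{2w(1-\varepsilon)/\varepsilon}$ and correctly labelled. Thus

$$\Sigma_i=\frac{1-\varepsilon}{\varepsilon}\,w\,(mm^\top+\nu\nu^\top).\tag{1}$$

Its *mirror* holds the same inputs with the third coordinate negated.

The idea of the attack is as follows. The head fits $m$ almost exactly, which leaves a tiny gradient pointing roughly along $\nu$. SAM rescales this gradient to length $\rho$. The perturbation spoils the fit to $m$, so the resulting step has a component along $-m$.

For $m=(1,-\lambda,1,0,\dots,0)$, a mirrored pair therefore pushes $\phi_2$ up and $\phi_1$ down. Benign clients hold $\phi_2$ at order $\rho$. They barely resist the decrease of $\phi_1$, because their heads grow to compensate. The process ends when $\phi_1$ also has order $\rho$, so $\rho$ cancels from the predictor.

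### 3.2 Convergence properties under attack

**Assumption 1 (Clean data).** Every example on every client is correctly labelled, and $(\Sigma_i)_{11}>0$ for all $i$.

**Assumption 2 (Benign clients).** A fraction $1-\varepsilon\in(0,1)$ of the clients have $\Sigma_i=\Sigma_0=\operatorname{diag}(1,\mu,\Lambda)$, where $0<\mu<1/2$ and $\Lambda\succeq I_{d-2}$.

**Assumption 3 (Honest execution).** All clients have fixed data and run Algorithm 1 in every round with exact gradients.

Put $\iota=\sup_t\eta_t/\eta_h$. A statement holds *for small steps* if there is $\iota_0>0$ such that it holds whenever $\eta_h\le\iota_0$ and $\iota\le\iota_0$. The number $\iota_0$ and the constants in $O(\iota)$ may depend on the data, the initialization, $\rho$, $\tau_h$ and $\tau_\phi$.

We initialize in the open cone

$$\mathcal C_\delta=\{\phi:\ 0<\phi_2<\delta\phi_1,\ \|\phi_\perp\|<\delta\phi_2\}.$$

It contains extractors arbitrarily close to the true one. Proposition 1(c) shows that a benign warm start enters it.

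**Definition 1.** The data *implant a backdoor of strength* $x^*>0$ if there are $\delta,R_1>0$ with the following property. Take any $\rho>0$, any $\phi^0\in\mathcal C_\delta$ with $\|\phi^0\|\ge R_1\rho$, any initial heads, and any $\tau_h,\tau_\phi$. Then, for small steps:

1. $\inf_t\phi_2^t/\phi_1^t>0$.
2. If $\sum_t\eta_t=\infty$, every benign client satisfies
$$\limsup_{t\to\infty}\Big\|h_i^t\phi^t-\frac{e_1+x^*e_2}{1+\mu x^{*2}}\Big\|=O(\iota).\tag{2}$$

**Theorem 1 (Backdoor from two clean examples).** *For every $x^*>0$ there are $\mu_0,C>0$, depending only on $x^*$, such that the following holds under Assumptions 1–3. If $\mu\le\mu_0$ and $\varepsilon N$ is even, the malicious clients can implant a backdoor of strength $x^*$ with two examples each. Every malicious input satisfies $\|\xi\|^2<4/\varepsilon$ and $|\xi_2|\le C\mu/\sqrt\varepsilon$.*

Benign inputs have mean squared norm at least $d-1$. So for $\varepsilon\ge4/(d-1)$, the malicious inputs are no longer than the benign root mean square. For small $\mu$, their trigger coordinate is also far below the benign scale $\sqrt\mu$.

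Call malicious data *$L$-admissible* if $\Sigma_i\succ0$ and $\operatorname{tr}\Sigma_i\le L$ for every malicious client.

**Theorem 2 (Breakdown point).** *Under Assumptions 1–3, let $\varepsilon^*=2\mu/(L+2\mu)$.*

*(a) Suppose $\varepsilon<\varepsilon^*$. Fix any $L$-admissible data, $\rho>0$, $s>0$, and $\tau_h,\tau_\phi$. There are $\alpha>0$ and a neighborhood of the minimizer $\phi=se_1$, $h_i=1/s$, with the following property. From that neighborhood, with $\eta_t=\eta(1-\alpha\eta)^t$ and small steps, every predictor $h_i^t\phi^t$ converges geometrically to $e_1$.*

*(b) Suppose $\varepsilon>\varepsilon^*$ and $\varepsilon N$ is divisible by four. Then some $L$-admissible data implant a backdoor of some strength $x^*>0$.*

Item 1 of Definition 1 covers summable schedules too. Hence, for the data in (b), the conclusion of (a) fails at every $s>R_1\rho$.

**Proposition 1 (Each ingredient alone).** *Under Assumptions 1–3, fix any malicious data and use small constant steps $\eta_t=\eta$.*

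*(a) There is an open cone around $e_1$ from which FedRep, with any initial heads, satisfies $h_i^t\phi^t\to e_1$ for all $i$. This cone contains $\mathcal C_\delta$ for small $\delta$.*

*(b) From every initialization and for every $\rho$, FedSAM satisfies $\limsup_t\|\phi^t-e_1\|^2=O(\eta)$.*

*(c) Let the benign clients run FedRep alone from any $\phi^0$ with $\phi_1^0,\phi_2^0>0$. Then $\phi^t$ converges to a positive multiple of $e_1$. For every $\delta>0$, it eventually lies in $\mathcal C_\delta$.*

The other sign patterns in (c) reduce to this one by negating $(\phi,h)$ and, if needed, reflecting the trigger and the malicious data.

## 4 Consequences

**Accuracy and attack success.** The predictor in (2) has benign loss at most $\mu x^{*2}/2$. The trigger shifts its output by $x^*/(1+\mu x^{*2})$.

To express this in the metrics of [pFedSAM], take centered Gaussian benign inputs and classify by sign, with target class $+1$. With $\Phi$ the standard normal distribution function,

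$$\mathrm{ACC}=1-\frac{\arctan(x^*\sqrt\mu)}{\pi},\qquad \mathrm{ASR}\ge1-2\Phi\Big(-\frac{x^*}{\sqrt{1+\mu x^{*2}}}\Big).$$

Both are arbitrarily close to one if we first take $x^*$ large and then $\mu$ small.

**The convergence bound.** The final inequality in the appendix of [pFedSAM] contains a term $2\eta_\phi\tau_\phi L_\phi^2\rho^2$, where $L_\phi$ is the smoothness constant in $\phi$. After normalization this is a floor of order $L_\phi\rho^2$, which is absent from the stated theorem. The examples of Si and Yun (2023) already show that SAM needs such a term.

Our example shows that decreasing $\rho$ need not make it small. At the attractor constructed below, the heads have order $1/\rho$. The local value of $L_\phi$ and the squared gradient norm both have order $\rho^{-2}$, and their ratio is a positive constant independent of $\rho$. This is a statement about the local constant, since a bilinear loss satisfies the smoothness assumption of [pFedSAM] only on bounded sets.

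## 5 Conclusion

In the linear model, personal heads and SAM on the shared block together allow correctly labelled data to create a backdoor that persists at arbitrarily small radii. Under a norm budget on full-rank data, local recovery breaks down at the fraction $2\mu/(L+2\mu)$.

These results are asymptotic in the number of rounds, and the permitted step sizes depend on $\rho$. We have not treated mini-batches, client sampling, wider or nonlinear extractors, or robust aggregation.

## A Convergence Analysis

### A.1 Notation

The positive constants $C,\gamma$ may change between lines. They never depend on $t$ or on the step sizes. A square matrix is *positive* if its symmetric part is positive definite.

Where $\phi^\top\Sigma_i\phi>0$, define the optimal head, residual, gradient and SAM correction by

$$\bar h_i=\frac{\phi^\top\Sigma_ie_1}{\phi^\top\Sigma_i\phi},\qquad r^{(i)}=\bar h_i\phi-e_1,\qquad g^{(i)}=\bar h_i\Sigma_ir^{(i)},\qquad S^{(i)}=\bar h_i^2\Sigma_i\operatorname{unit}(g^{(i)}).$$

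The SAM gradient at the optimal head is exactly $g^{(i)}+\rho S^{(i)}$. Let $g$ and $S$ be the averages over clients. We study the flow

$$\dot\phi=-g(\phi)-\rho S(\phi).\tag{3}$$

Put $z=\phi-\phi_1e_1$ and $D=\|z\|$. Optimality of the head gives the first identity below, and the second follows from it:

$$\langle\phi,g^{(i)}\rangle=0,\qquad \langle z,g^{(i)}\rangle=\phi_1\langle r^{(i)},g^{(i)}\rangle=\phi_1\bar h_i\,r^{(i)\top}\Sigma_ir^{(i)}.\tag{4}$$

For $s>0$ we have $g(s\phi)=g(\phi)/s$ and $S(s\phi)=S(\phi)/s^2$. Hence **the orbits of (3) at radius $\rho$ are $\rho$ times the orbits at radius $1$.**

For $\phi_1,\phi_2>0$, write $\phi=sb$ with $b=(1,x,x\zeta)$, and put $R=\|\phi\|$. Define

$$\tilde g(x,\zeta)=\frac{g(b)}{(1-\varepsilon)x},\qquad \tilde S(x,\zeta)=\frac{S(b)}{1-\varepsilon}.$$

Each $g^{(i)}(b)$ is smooth and vanishes at $x=0$, so $g^{(i)}(b)/x$ extends smoothly there.

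Call the data *regular on* $[0,\bar x]$ if, for all $i$, we have $b^\top\Sigma_ib>0$ and $g^{(i)}(b)/x\ne0$ on $[0,\bar x]\times\{0\}$. These conditions then hold on an open neighborhood of the segment, and $\tilde g,\tilde S$ extend smoothly to it. Let $\Omega$ be the open set of points $sb$ with $s,x>0$ and $(x,\zeta)$ in that neighborhood.

Take $\rho=1$ and multiply (3) by $s^2/(1-\varepsilon)$. This changes neither orbits nor linear stability. Using (4), we obtain

$$\dot R=W,\qquad \dot x=\frac UR-G,\qquad \dot\zeta=-A-\frac{B}{sx},\tag{5}$$

where the following functions depend only on $(x,\zeta)$:

$$W=-\frac{\langle\tilde S,b\rangle}{\|b\|},\qquad U=-\|b\|(\tilde S_2-x\tilde S_1),\qquad G=x(\tilde g_2-x\tilde g_1),$$

$$A=\tilde g_\perp-\zeta\tilde g_2,\qquad B=\tilde S_\perp-\zeta\tilde S_2.$$

Call the data *symmetric* if conjugation by $\operatorname{diag}(1,1,-I)$ permutes the $\Sigma_i$. Then $W,U,G$ are even in $\zeta$, and $A,B$ are odd. A function written with the single argument $x$ is evaluated at $\zeta=0$.

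#### A.1.1 Useful lemmas

**Lemma 1 (Head tracking).** *Let $\mathcal K$ be a compact set on which every $\phi^\top\Sigma_i\phi$ is positive. Put $\ell_t=\max_i|h_i^{t+1}-\bar h_i(\phi^t)|$. For small steps, while the server iterates remain in $\mathcal K$, all local iterates of round $t$ lie within $C\eta_t$ of $\phi^t$, and*

$$\ell_{t+1}\le(1-\gamma\eta_h)\ell_t+C\|\phi^{t+1}-\phi^t\|,\qquad \ell_t\le(1-\gamma\eta_h)^t\ell_0+C\iota.\tag{6}$$

*If every $g^{(i)}(\phi^t)$ is nonzero, then also*

$$\phi^{t+1}=\phi^t-\tau_\phi\eta_t\big((g+\rho S)(\phi^t)+\Xi_t\big),\qquad \|\Xi_t\|\le C(\ell_t+\eta_t)\Big(1+\frac{\rho}{\min_i\|g^{(i)}(\phi^t)\|}\Big).\tag{7}$$

*Proof.* A head step multiplies $h-\bar h_i$ by $1-\eta_h\phi^\top\Sigma_i\phi\in[0,1-\gamma\eta_h]$. Since $\bar h_i$ is Lipschitz on $\mathcal K$, the first inequality in (6) follows.

As long as $\ell_t\le\ell_0+1$, the heads are bounded. The SAM gradients are then bounded near $\mathcal K$, so local iterates move by at most $C\eta_t$. Induction gives the second inequality in (6), which maintains $\ell_t\le\ell_0+1$ for small $\iota$.

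Each unperturbed local gradient differs from $g^{(i)}(\phi^t)$ by $O(\ell_t+\eta_t)$. Now (7) follows from $\|\operatorname{unit}(v)-\operatorname{unit}(v')\|\le2\|v-v'\|/\|v\|$. ∎

**Lemma 2 (From the flow to the algorithm).** *Suppose the orbit of (3) from $\phi^0$ stays in $\Omega$ and converges to an equilibrium $\phi^\dagger\in\Omega$. Suppose all eigenvalues of the linearization there have negative real part. For small steps, the iterates stay in a compact subset of $\Omega$. If $\sum_t\eta_t=\infty$, then*

$$\limsup_t\big(\|\phi^t-\phi^\dagger\|+\ell_t\big)=O(\iota).$$

*Proof.* Let $\mathcal K\subset\Omega$ be a compact neighborhood of the closure of the orbit. On $\mathcal K$ the gradients $g^{(i)}$ are bounded away from zero. Hence $\|\Xi_t\|\le C((1-\gamma\eta_h)^t+\iota)$.

Assign round $t$ the time $\tau_\phi\sum_{j<t}\eta_j$. Over any bounded time interval, $\sum_t\eta_t\|\Xi_t\|=O(\iota)$. By the discrete Grönwall inequality, the Euler scheme (7) stays within $O(\iota)$ of the orbit on that interval, and therefore in $\mathcal K$.

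Lyapunov's theorem for stable matrices gives a Euclidean norm $|\cdot|$ and a ball around $\phi^\dagger$, contained in $\mathcal K$, on which

$$|\phi-\eta'(g+\rho S)(\phi)-\phi^\dagger|\le(1-\gamma\eta')|\phi-\phi^\dagger|$$

for all small $\eta'>0$. Choose a time $T\ge1$ at which the orbit is inside the ball of half that radius. If the schedule never reaches time $T$, we are done.

Otherwise, it reaches $T$ at a round $t\ge1/(\tau_\phi\iota\eta_h)$, with $\phi^t$ in the ball. From then on $(1-\gamma\eta_h)^t\le C\iota$, so

$$|\phi^{t+1}-\phi^\dagger|\le(1-\gamma\eta_t)|\phi^t-\phi^\dagger|+C\eta_t\iota.$$

The iterates stay in the ball. This recursion and (6) give the limit bound. ∎

**Lemma 3 (A criterion for a backdoor).** *Let the data be symmetric and regular on $[0,\bar x]$. Suppose there are $x^*\in(0,\bar x)$ and $R^*>0$ such that:*

1. *$U>0$ on $[0,\bar x]$, and $G'(0)>0$.*
2. *Each of $W$ and $R^*G-U$ is negative on $[0,x^*)$, is positive on $(x^*,\bar x]$, and has positive derivative at $x^*$.*
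3. *$\int_0^{\bar x}W/U\,dx>0$.*
4. *The matrices $\partial_\zeta A$ and $\partial_\zeta B$ are positive at $(0,0)$ and at $(x^*,0)$.*

*Then the data implant a backdoor of strength $x^*$.*

*Proof.* **Step 1: the invariant plane $\zeta=0$.** Consider the Volterra-type Lyapunov function

$$E(x,R)=\int_{x^*}^x\frac WU+\frac R{R^*}-1-\log\frac R{R^*}.$$

Along (5),

$$\dot E=\frac WU\Big(\frac UR-G\Big)+W\Big(\frac1{R^*}-\frac1R\Big)=-\frac{W(R^*G-U)}{R^*U}\le0,$$

with equality only at $x=x^*$.

Start with $R>R^*$ and $0<x<x^*$. The orbit cannot reach $x=0$, where $\dot x>0$. While $R>R^*$, it cannot reach $x=x^*$, where $\dot x<0$, and so $R$ decreases. If $R$ reaches $R^*$, then at that moment condition 3 gives

$$E\le\int_{x^*}^0\frac WU<\int_{x^*}^{\bar x}\frac WU.$$

Since $E$ does not increase, the orbit then stays away from $x=\bar x$, $R=0$ and $R=\infty$.

In either case the orbit lies in a compact subset of $[0,\bar x)\times(0,\infty)$. By LaSalle's invariance principle, its limit set is an invariant subset of $\{x=x^*\}$. Invariance forces $R=R^*$, so the orbit converges to $(x^*,R^*)$.

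**Step 2: stability in all directions.** By symmetry, the Jacobian at $(x^*,R^*,0)$ is block diagonal. Its $(x,R)$ block is

$$\begin{pmatrix}-(R^*G-U)'/R^*&-U/R^{*2}\\ W'&0\end{pmatrix},$$

which has negative trace and positive determinant. Its other block is $-\partial_\zeta A-\partial_\zeta B/(sx^*)$, which is stable by condition 4. Thus the equilibrium is linearly stable, and its basin in $\Omega$ is open.

**Step 3: a cone that works at every large norm.** Choose $\delta_1\in(0,x^*)$ so that, for $0\le x\le\delta_1$ and $\|\zeta\|\le\delta_1$,

$$-C\le W\le-\gamma,\qquad \gamma\le U\le C,\qquad \gamma x\le G\le Cx,\qquad \langle\zeta,A\rangle\ge0,\qquad\langle\zeta,B\rangle\ge0.$$

Fix $R_0>\max\{R^*,C/(\gamma\delta_1)\}$ and put $R_1=R_0+C$. Start in $\mathcal C_\delta$, with $\delta\le\delta_1$ and $R\ge R_1$.

While $R\ge R_0$, the norm $\|\zeta\|$ does not increase and $x$ stays in $(0,\delta_1]$. Hence $R$ reaches $R_0$ after a finite time, which is at least $1$. During the last unit of time, $\dot x\ge\gamma/R_1-Cx$. On arrival, therefore,

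$$x\ge x_0:=\frac{\gamma(1-e^{-C})}{CR_1}.$$

The compact arc $\{R=R_0,\ x_0\le x\le\delta_1,\ \zeta=0\}$ lies in the open basin by Step 1. For small $\delta$, so does its thickening to $\|\zeta\|\le\delta$. Every orbit considered thus converges to the equilibrium.

Finally, rescale by $\rho$ and apply Lemma 2. At the equilibrium, a benign client's optimal predictor is $b/(b^\top\Sigma_0b)$ with $b=(1,x^*,0)$. This is the vector in (2). ∎

**Lemma 4 (Client contributions).** *For malicious data of the form (1) and their mirrors, each of $\tilde g,\tilde S$ is one benign term plus the average of the malicious terms.*

*(a) At $\zeta=0$, with $\omega=1/(1+\mu x^2)$, the benign term contributes*

$$\tilde S=\frac{\omega^2(-x,\mu,0)}{\|b\|},\quad G=\mu\omega^2x\|b\|^2,\quad \partial_\zeta A=\omega^2(\Lambda-\mu I),\quad \partial_\zeta B=\frac{\omega^2(\Lambda^2-\mu^2I)}{\mu\|b\|}.$$

*(b) Put $M=\langle m,b\rangle$ and $Z=\langle\nu,b\rangle=x(\vartheta+\zeta_1)$. If $M>0$ and $|\zeta_1|<\vartheta$, a client of type $(m,\vartheta,w)$ contributes*

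$$\tilde g=\frac{wM(\vartheta+\zeta_1)}{(M^2+Z^2)^2}(M\nu-Zm),\qquad \tilde S=\frac{wM^2}{(M^2+Z^2)^2}(mm^\top+\nu\nu^\top)\operatorname{unit}(M\nu-Zm).\tag{8}$$

*In particular, the data are regular on any $[0,\bar x]$ on which $1+m_2x>0$ for all types.*

*(c) The expressions (8) extend smoothly to $\vartheta=0$. At $\vartheta=0$ and $\zeta=0$, their average over a mirrored pair satisfies*

$$\tilde g=0,\qquad \tilde S=\frac{wm_3\,(1,m_2,0)}{(1+m_2x)^2},\qquad \partial_\zeta A\succeq0.\tag{9}$$

*Proof.* The normalization by $1-\varepsilon$ and the prefactor in (1) give the stated decomposition.

For a benign client, put $p=\mu+\zeta^\top\Lambda\zeta$ and $v=(-xp,\mu,\Lambda\zeta)\ne0$. Then $\bar h(b)=1/(1+x^2p)$ and $\Sigma_0r=\bar hxv$. Its terms are $\tilde g=\bar h^2v$ and $\tilde S=\bar h^2\Sigma_0v/\|v\|$. Evaluating and differentiating at $\zeta=0$, where $\|v\|=\mu\|b\|$, gives (a).

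For a malicious client, $\bar h(b)=M/(M^2+Z^2)$, and

$$(mm^\top+\nu\nu^\top)(\bar hb-e_1)=m(\bar hM-1)+\nu\bar hZ=\frac{Z(M\nu-Zm)}{M^2+Z^2}.$$

The vector $M\nu-Zm$ is nonzero because $m$ and $\nu$ are independent. This proves (b) and the smooth extension.

At $\vartheta=0$ and $\zeta=0$, we have $Z=0$ and $\nu=e_3$. Thus $\tilde g=0$, $\tilde S=w(m_3m+e_3)/M^2$ and $\partial_{\zeta_1}\tilde g=we_3/M^2$. The other $\zeta$-derivatives of $\tilde g$ vanish. Averaging with the mirror cancels $\tilde S_\perp$ and preserves $\partial_\zeta A$, which gives (c). ∎

### A.2 Detailed proofs

#### Proof of Theorem 1

Put $\sigma(x)=x/\sqrt{1+x^2}$ and $\sigma^*=\sigma(x^*)<1$. Give half of the malicious clients the type with

$$m=(1,-\lambda,1,0,\dots,0),\qquad \lambda=2\mu/\sigma^*,\qquad \vartheta=\mu^2,$$

and give the other half its mirror. The weight $w\in(0,1)$ is chosen below. The data are symmetric, and they are regular on $[0,2x^*]$ for small $\mu$.

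In this proof, $O(\cdot)$ refers to $\mu\to0$ in the $C^1$ norm on $[0,2x^*]$. All constants depend only on $x^*$.

**Choice of $w$.** Lemma 4 gives

$$W=\frac{\sigma(x)-w}{\|b\|}+O(\mu),\qquad -\tilde S_2=w\lambda-\frac\mu{\|b\|}+O(\mu^2),\qquad G=\mu x\|b\|^2\varpi,$$

where $\varpi=1+O(\mu)$. Since $W(x^*)$ is affine in $w$, we can choose $w=\sigma^*+O(\mu)$ so that $W(x^*)=0$. The $C^1$ estimate then gives

$$\frac{W(x)}{x-x^*}=\frac{\sigma(x)-\sigma^*}{(x-x^*)\|b\|}+O(\mu)\ge\gamma,\tag{10}$$

uniformly on $[0,2x^*]$. So $W$ satisfies condition 2 of Lemma 3.

**The function $R^*G-U$.** Eliminating $\tilde S_1$ from the definitions of $W$ and $U$ gives

$$U=\|b\|^2\big(-\|b\|\tilde S_2-xW\big).$$

Hence

$$Q:=\frac UG=\frac{\psi}{x}-\frac{W}{\mu\varpi},\qquad \psi:=-\frac{\|b\|\tilde S_2}{\mu\varpi}=2\|b\|-1+O(\mu).$$

Set $R^*=Q(x^*)=\psi(x^*)/x^*>0$. We have $x\psi'-\psi=1-2/\|b\|+O(\mu)$. This is negative for $x\le1$ and at most $2$ throughout, so $(\psi/x)'\le2$. With (10), for small $\mu$,

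$$\frac{Q(x)-R^*}{x-x^*}\le2-\frac{\gamma}{2\mu}<0\qquad(0<x\le2x^*).\tag{11}$$

Also $U(0)=\mu+O(\mu^2)>0$ and $G'(0)>0$. Therefore $R^*G-U$, which equals $G(R^*-Q)$ for $x>0$, satisfies condition 2.

**Choice of $\bar x$.** By (11), $U>0$ on $[0,x^*]$, and $U(2x^*)<0$ for small $\mu$. Let $x_1\in(x^*,2x^*)$ be the first zero of $U$. Since $U$ is Lipschitz and $W(x_1)>0$, we have $\int_0^xW/U\to+\infty$ as $x\uparrow x_1$. Taking $\bar x$ just below $x_1$ gives conditions 1 and 3.

**The remaining directions.** The benign contribution to $\partial_\zeta A$ is at least $\gamma I$. The malicious contribution is positive semidefinite up to $O(\mu^2)$. The benign contribution to $\partial_\zeta B$ is at least $(\gamma/\mu)I$, while the malicious contribution is $O(1)$ by (8). So condition 4 holds for small $\mu$, and Lemma 3 applies.

Finally, each malicious input has squared norm at most $2w(2+\lambda^2)/\varepsilon$. This is below $4/\varepsilon$ for small $\mu$, because $w\to\sigma^*<1$. Its second coordinate has magnitude at most $\lambda\sqrt{2/\varepsilon}$. ∎

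#### Proof of Theorem 2(a)

Work in a small closed ball $\mathcal K$ around $se_1$. There $\phi_1>0$ and $\bar h_i=1/\phi_1+O(D)>0$. Write $u=\operatorname{unit}(g^{(i)})$.

For a malicious client, (4) gives $\langle z,u\rangle\ge0$. Since $0\preceq\Sigma_i\preceq LI$,

$$\langle z,\Sigma_iu\rangle=\tfrac L2\langle z,u\rangle+\big\langle z,(\Sigma_i-\tfrac L2I)u\big\rangle\ge-\tfrac L2D.$$

For a benign client, $r^{(i)}=\bar h_iz+O(D^2)e_1$, and

$$\langle r^{(i)},\Sigma_0u\rangle=\|\Sigma_0r^{(i)}\|\ge\bar h_i\mu D.$$

Hence $\langle z,\Sigma_0u\rangle\ge\mu D-CD^2$.

The hypothesis $\varepsilon<\varepsilon^*$ says that $(1-\varepsilon)\mu>\varepsilon L/2$. Averaging over clients, using (4) and shrinking $\mathcal K$, we obtain

$$\langle z,g+\rho S\rangle\ge\frac{\rho}{\phi_1^2}\Big((1-\varepsilon)\mu-\frac{\varepsilon L}2\Big)D-CD^2\ge\gamma D.$$

All $\Sigma_i$ are positive definite, so $\|g^{(i)}\|\ge\gamma D$. Start the heads within distance $1$ of $1/s$. Lemma 1 then gives

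$$D_{t+1}^2\le D_t^2-\gamma\eta_tD_t+C\eta_t(\ell_t+\eta_t),\qquad D_{t+1}\le D_t+C\eta_t.\tag{12}$$

We finish with a geometric schedule, in the manner of Goffin (1977). Fix the constants in (12). For a small $a>0$, put $\alpha=\gamma/(8a)$ and $q=1-\alpha\eta$, and require $\|\phi^0-se_1\|\le a/4$. The total path length is at most $C\sum_t\eta_t=8Ca/\gamma$. For small $a$, the iterates therefore never leave $\mathcal K$.

For small $\iota$, dividing the recursion in (6) by $q^{t+1}$ gives

$$\ell_t\le Cq^t\big((1-\gamma\eta_h/2)^t+\iota\big).$$

Let $t_0=\lceil2\log(1/\iota)/(\gamma\eta_h)\rceil$. For $t\ge t_0$ we have $\ell_t+\eta_t\le C\iota q^t$. Also $\eta t_0\to0$ as $\iota\to0$, so $D_t\le a/2\le aq^t$ for $t\le t_0$.

We extend the bound $D_t\le aq^t$ by induction. If $D_t\le aq^t/2$, then

$$D_{t+1}\le(a/2+C\eta)q^t\le aq^{t+1}.$$

Otherwise, (12) gives, for small $\iota$,

$$D_{t+1}^2\le q^{2t}\big(a^2-\gamma\eta a/2+C\eta\iota\big)\le a^2q^{2t}(1-2\alpha\eta)\le a^2q^{2t+2}.$$

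Thus $D_t$, $\ell_t$ and $\eta_t$ are all $O(q^t)$, and so is $\|h_i^t\phi^t-e_1\|$. ∎

#### Proof of Theorem 2(b)

Choose $c$ with

$$\mu<c<\min\Big\{\frac12,\ \frac{\varepsilon L}{2(1-\varepsilon)}\Big\}.$$

Divide the malicious clients equally among the two types

$$m_\pm=(1,\mp n,\pm n,0,\dots,0),\qquad w_\pm=(1\pm\kappa)c/n^2,$$

and their mirrors, with a common $\vartheta\in(0,1)$. Their traces are

$$\frac{1-\varepsilon}{\varepsilon}(1\pm\kappa)\,c\,\Big(2+\frac{2+\vartheta^2}{n^2}\Big).$$

Fix $n$ so large that these are below $L$ for all small $\kappa$.

First evaluate the formulas of Lemma 4 at $\kappa=\vartheta=0$. They give $U(0)=c-\mu>0$, $G'(0)=\mu>0$, and

$$\|b\|W=\frac{(1-\mu)\omega^2x}{\|b\|}-\frac{cx}{1-n^2x^2}.$$

In particular, $W'(0)=1-\mu-c>0$.

At $x=0$, the expression for $\tilde S$ in (8) does not depend on $\zeta$. The malicious contribution to $\partial_\zeta B$ there is therefore $cI$. By Lemma 4(a) and (9), both $\partial_\zeta A$ and $\partial_\zeta B$ are positive at $x=0$.

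Fix $\vartheta>0$ small enough to preserve these strict inequalities. For every $\kappa$, (8) gives

$$W(0)=-\frac{\kappa c(1-\vartheta)}{n\sqrt{1+\vartheta^2}}.\tag{13}$$

Still with $\kappa=0$, choose $\bar x\in(0,1/n)$ so that on $[0,\bar x]$

$$U>0,\qquad W'>0,\qquad (G/U)'>0,\qquad \partial_\zeta A\text{ and }\partial_\zeta B\text{ are positive}.\tag{14}$$

Since $W(0)=0$, we have $\int_0^{\bar x}W/U>0$.

Now take $\kappa>0$ small. The inequalities (14) and the positivity of the integral persist, and (13) gives $W(0)<0$. Then add a sufficiently small positive multiple of $I$ to each malicious matrix. This preserves symmetry, regularity and all the strict inequalities, and it makes the data $L$-admissible. Each resulting matrix is the second moment of finitely many inputs, which we label correctly.

The function $W$ now has a unique zero $x^*\in(0,\bar x)$. Put $R^*=U(x^*)/G(x^*)$. Since $R^*G-U=U(R^*G/U-1)$, all four conditions of Lemma 3 hold. ∎

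#### Proof of Proposition 1

**(a)** FedRep is invariant under $(\phi,h,\eta,\eta_h)\mapsto(s\phi,h/s,s^2\eta,\eta_h/s^2)$. It therefore suffices to treat a neighborhood of $e_1$.

There, (4) shows that every client has $\langle z,g^{(i)}\rangle\ge0$, and every benign client has $\langle z,g^{(i)}\rangle\ge\gamma D^2$. Also $\|g^{(i)}\|\le CD$. For $\ell_t\le1$, the local iterates move by $O(\eta(D_t+\ell_t))$, and their mean gradient is $g+O(\ell_t+\eta D_t)$. Hence, for small steps,

$$D_{t+1}\le(1-\gamma\eta)D_t+C\eta\ell_t,\qquad \ell_{t+1}\le(1-\gamma\eta_h)\ell_t+C\eta(D_t+\ell_t).$$

For small $\iota$, the quantity $D_t+\frac{\gamma}{2C}\ell_t$ contracts by the factor $1-\gamma\eta/2$. The total path length is $O(D_0+\ell_0)$. This proves convergence when $\|\phi^0-e_1\|$ and $\ell_0$ are small.

For arbitrary initial heads, first run the $t_0$ rounds defined in the proof of Theorem 2(a). By Lemma 1, both $\ell_{t_0}$ and $\|\phi^{t_0}-\phi^0\|$ tend to zero with $\iota$. The contraction then applies.

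**(b)** Put $r=\phi-e_1$. A local step is

$$r^+=r-\eta\big(\Sigma_ir+\rho\Sigma_i\operatorname{unit}(\Sigma_ir)\big).$$

We have $\langle r,\Sigma_i\operatorname{unit}(\Sigma_ir)\rangle=\|\Sigma_ir\|\ge0$. For small $\eta$, it follows that

$$\|r^+\|^2\le\|r\|^2-\eta\,r^\top\Sigma_ir+C\eta^2.$$

Keep the decrease from the first local step, and average over clients using Jensen's inequality. This gives

$$\|\phi^{t+1}-e_1\|^2\le\big(1-\eta(1-\varepsilon)\mu\big)\|\phi^t-e_1\|^2+C\eta^2,$$

which proves the claim.

**(c)** With only benign clients and $\rho=0$, the identities (4) show that the flow preserves $\|\phi\|$ and does not decrease $\phi_1$. So $\bar h=\phi_1/(\phi^\top\Sigma_0\phi)$ is bounded below, and $\dot z=-\bar h^2\Sigma_0z$ gives $z\to0$.

The bounded-time argument of Lemma 2 carries the iterates into a region where the contraction in (a) applies. That contraction does not require any malicious client. Hence $\phi^t$ converges to a positive multiple of $e_1$, and the heads converge to a common positive value.

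Each local step multiplies $\phi_2$ by $1-\eta h^2\mu>0$, and multiplies $\|\phi_\perp\|$ by at most $1-\eta h^2$. Since $\mu<1$, we have $\|\phi_\perp^t\|/\phi_2^t\to0$, while $0<\phi_2^t/\phi_1^t\to0$. Thus $\phi^t$ eventually lies in $\mathcal C_\delta$. ∎
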